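# A Limit on Model-free Mediator Selection with Exact Knockoff Signs, and a Construction of Matching Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Knockoff-based mediator selection controls the false discovery rate (FDR) in finite samples if the null statistics have independent fair signs. We study the cost of guaranteeing this on the exposure–mediator path for every joint distribution of the candidates. Consider $n$ observations of a binary exposure that changes the marginal law of each mediator by at most $\delta$ in total variation. At a fixed FDR level, every such statistic makes $O(1+n\delta)$ selections in expectation, even if the candidates are independent given the exposure. We also construct signs that are exactly fair and independent on the nulls under arbitrary dependence. With accurate outcome-side statistics and a roughly balanced exposure, they select order $\min(s,n\delta)$ of $s$ mediators of effect $\delta$, provided the candidates are conditionally independent and $s$ and $\delta\sqrt n$ exceed a constant. Allocating separate observations to each mediator gives only order $n\delta^2$. We also find the sharp order for unequal effects under conditional independence, and for equal effects under Gaussian compound symmetry. The construction is not computationally efficient, and sharpness is proved without covariates.

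**Keywords:** FDR; high-dimensional mediators; knockoff; lower bound; signed kernel

## 1 Introduction

A mediator must be associated with the exposure (path-a) and, given the other variables, with the outcome (path-b). Wang et al. (2025) test the resulting union null by multiplying knockoff statistics from the two paths. Their procedure, GKMS, builds on the simultaneous knockoffs of Dai and Zheng (2023). Its stated FDR guarantee is asymptotic and assumes weakly dependent path-a statistics.

These restrictions arise because the path-a null is marginal. Wang et al. distinguish joint swap invariance of the null statistics from a weaker symmetry holding one coordinate at a time, and their proof uses the weaker one. Joint invariance would give finite-sample control under any dependence (Barber and Candès, 2015; Dai and Zheng, 2023). Coordinatewise symmetry does not: Zhang (2026) shows that the Knockoff+ threshold can then fail even for exchangeable, uncorrelated scores. The natural improvement of GKMS is therefore to find path-a statistics with the joint property. We determine how powerful such statistics can be.

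The closest earlier work is by Li and Fithian (2021). They show that fixed-X knockoffs whiten a Gaussian estimator by adding noise, and they bound the power of all fixed-X knockoff methods. Their obstruction comes from large covariance eigenvalues and disappears for independent features. For non-Gaussian estimators, their whitening is valid asymptotically in fixed dimension. An elementary exact alternative gives each candidate its own observations. One reliable sign then costs about $\delta^{-2}$ observations, so this yields about $n\delta^2$ signs.

This paper makes three contributions.

1. For a binary exposure, we bound the expected number of selections of every statistic whose path-a signs are exact for all distributions. The bound holds at each distribution, including those with independent candidates.
2. We give a nonparametric version of whitening for bounded random vectors, with exact null symmetry in every dimension and at every sample size.
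3. Given accurate path-b statistics and effects above the $n^{-1/2}$ noise level, we show that the bound has the right order for conditionally independent candidates. We also find the right order under Gaussian compound symmetry with equal effects.

## 2 Method

### 2.1 Model settings

We observe $n$ i.i.d. rows $(X,\mathbf M,Y)$ from a law $P$, with $X\in\{0,1\}$, $p_X=P(X=1)\in(0,1)$, $\mathbf M\in\mathbb R^p$ and $Y\in\mathbb R$. Covariates are discussed in Remark 2. The null sets are
$$
\mathcal H_a(P)=\{j: M_j\perp X\},\qquad \mathcal H_b(P)=\{j: Y\perp M_j\mid M_{-j},X\}.
$$
An index in neither set is a *mediator*. Let $P_{xj}$ be the law of $M_j$ given $X=x$, and put $\delta_j=d_{\rm TV}(P_{0j},P_{1j})$. The key quantity is the $h$-index of the numbers $n\delta_j$:
$$
h=\max\{k\ge0:\ \text{at least } k \text{ mediators have } \delta_j\ge k/n\}.
$$
For $s$ mediators with common effect $\delta$, we have $h=\min(s,\lfloor n\delta\rfloor)$.

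### 2.2 Preliminaries

A *statistic* is a function $\mathbf W\in\mathbb R^p$ of the rows and of independent auxiliary randomness. The law of that randomness stays fixed when the law of the rows varies. We call $\mathbf W$ *flip-invariant at $j$* if reversing the sign of $W_j$ preserves the law of $\mathbf W$.

**Definition 1.** A statistic is *exact for path-a* if, under every law $P'$, it is flip-invariant at each $j\in\mathcal H_a(P')$. It is *valid at $P$* if, in addition, it is flip-invariant under $P$ at each $j\in\mathcal H_b(P)$.

This covers GKMS with data splitting, for any one swap flip sign function, whenever the path-a statistics are jointly swap invariant for all laws. In that case $n$ is the size of the path-a sample, and the path-b statistics, generated under $P$, form part of the auxiliary randomness. A statistic may also use $Y$ directly, and it may be tailored to $P$.

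Fix $q\in(0,1)$. The Knockoff+ filter selects $\{j:W_j\ge t\}$, where $t$ is the smallest nonzero $|W_j|$ satisfying
$$
\frac{1+\#\{j:W_j\le -t\}}{\#\{j:W_j\ge t\}\vee1}\le q .
$$
It selects nothing if there is no such $t$. The Knockoff filter omits the 1 in the numerator. Flip invariance at every null implies that Knockoff+ has FDR at most $q$ (Barber and Candès, 2015; Candès et al., 2018).

Let $R^*(P)$ be the supremum, over statistics valid at $P$, of the expected number of mediators selected by Knockoff+. Throughout, $|\cdot|$ is the Euclidean norm of a vector, $\|\cdot\|$ is the operator norm of a matrix, and $G$ is a standard Gaussian vector in $\mathbb R^k$ with density $\varphi$.

### 2.3 Mediator selection algorithm

The input includes path-b statistics $\mathbf W^b$ from an independent sample, flip-invariant at each $j\in\mathcal H_b(P)$.

**Step 1: Choose candidates and scores.** Using only the magnitudes $|W_j^b|$ and, optionally, an independent pilot sample, choose a set $S$ of $k$ candidates, functions $g_j:\mathbb R\to[0,1]$, and a noise level $\sigma>0$.

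**Step 2: Form path-a contrasts.** Put $N=\lfloor n/4\rfloor$. For $i\le 2N$ and $j\in S$, let
$$
D_{ij}=(X_{2i-1}-X_{2i})\{g_j(M_{2i-1,j})-g_j(M_{2i,j})\}.
$$
The vectors $D_i\in[-1,1]^k$ are i.i.d. Their mean has coordinates $\mu_j=2p_X(1-p_X)\int g_j\,d(P_{1j}-P_{0j})$, which vanish on $\mathcal H_a(P)$.

**Step 3: Generate signs.** If $\sigma<1000k$, draw $\xi$ uniformly from $\{\pm1\}^k$. Otherwise set
$$
u_i=D_i/\sigma,\quad L=\sigma^2/k,\quad \gamma=2^{-14},\quad m=\lfloor\gamma L\rfloor,\quad \zeta=10^{-4},\quad \eta=5e^{-10^{-5}L}.
$$
For a finite list $u$ of vectors, define
$$
A(u)=\Big\|\sum_i u_iu_i^\top\Big\|,\quad B(u)=\frac{|\sum_i u_i|}{\sqrt L},\quad T(u)=A(u)\vee B(u),\quad F_u(z)=\prod_i(1+u_i\cdot z).
$$
For a polynomial $F$, let $F^{\le m}$ be its part of degree at most $m$, and put $\mathcal KF=F(-\nabla)\varphi$.

Group the $2N$ vectors into $N$ consecutive pairs. Each $\omega\in\{\pm1\}^N$ assigns one member of every pair to a list $u^\omega$ and the other to $u^{-\omega}$. Define the signed density
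$$
\Lambda=2^{-N}\sum_\omega \mathbf 1\{T(u^{-\omega})\le\zeta\}\ \mathcal KF^{\le m}_{u^\omega}.\tag{1}
$$
Let $\Lambda[s]$ be its integral over the orthant with signs $s\in\{\pm1\}^k$. Draw $\xi=s$ with probability
$$
\frac{\Lambda[s]+\eta+2^{-k}(1-\int\Lambda)}{1+2^k\eta}.\tag{2}
$$

**Step 4: Combine and select.** Set $W_j=\xi_jW^b_j$ for $j\in S$ and $W_j=0$ otherwise. Apply Knockoff+.

The reason for Step 3 is that $F_u$ is an unbiased estimator of $(1+\mu\cdot z/\sigma)^N$. This polynomial involves neither the dependence between candidates nor the variables $z_j$ with $\mu_j=0$. The difficulty is to show that (2) is nonnegative for every data set, with $2^k\eta$ small.

### 2.4 Theoretical results

Put $I_q=\log\frac2{1+q}+q\log\frac{2q}{1+q}>0$.

**Theorem 1 (limit on selections).** Let $\mathbf W$ be valid at $P$, and let $R$ be the number of indices selected by the Knockoff or Knockoff+ filter. For every $\delta\ge0$,
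$$
I_q\,\mathbb E_PR\le n\log(1+\delta)+(\log2)\,\#\{\text{mediators } j:\delta_j>\delta\}+2 .
$$
In particular, $\mathbb E_PR\le(2h+3)/I_q$.

**Theorem 2 (exact nonparametric whitening).** Let $D_1,\dots,D_{2N}$ be i.i.d. with any law on $[-1,1]^k$. Put $\mu=\mathbb ED_1$ and $\lambda=\|\mathbb ED_1D_1^\top\|$. For every $\sigma>0$, Step 3 is well defined and its output satisfies the following.

(a) $\xi$ is flip-invariant at every $j$ with $\mu_j=0$.

(b) For an absolute constant $C_0$,
$$
d_{\rm TV}\big(\xi,\ \operatorname{sgn}(N\mu+\sigma G)\big)\le C_0\Delta,\qquad \Delta=\frac{\sqrt{N\lambda}+k}{\sigma}+\frac{N\sqrt k\,|\mu|}{\sigma^2}.
$$

Gaussian whitening needs noise of order $\sqrt{N\lambda}$. Theorem 2 obtains exactness for all bounded laws with additional noise of order $k$, as long as $N|\mu_j|=O(\sigma)$.

**Theorem 3 (validity and attainment).** For every choice in Step 1, the algorithm gives a statistic valid at $P$, so its FDR is at most $q$ under arbitrary dependence.

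There are also constants $c,C>0$, depending only on $q$, with the following properties. Suppose that $p_X\in[1/4,3/4]$, that $M_1,\dots,M_p$ are independent given $X$, and that $h\ge C$.

(a) Suppose every mediator has $\delta_j\ge C/\sqrt n$. Then some choice in Step 1, depending on $P$, selects at least $ch$ mediators with probability at least $0.9$, conditionally on any $\mathbf W^b$ that is positive on all but a fraction $q/8$ of $S$. Consequently,
$$
0.9\,ch\le R^*(P)\le(2h+3)/I_q .
$$

(b) Suppose the $M_j$ are binary and every mediator has $\delta_j\ge C\sqrt{\log(2p)/n}$. Then one rule for Step 1, using a pilot sample of size $n$ and no knowledge of $P$, selects at least $ch$ mediators with probability at least $0.89$. This holds conditionally on any $\mathbf W^b$ with $W_j^b\ge1$ outside $\mathcal H_b(P)$ and $|W_j^b|<1$ on $\mathcal H_b(P)$.

The proofs are in the Appendix.

**Remark 1.** The proof of Theorem 1 also covers conservative null signs, whose conditional probability of being positive, given $|W_j|$ and $W_{-j}$, is at most $1/2$.

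It also covers path-a statistics that know the marginal law $P_j$ of every $M_j$, as the Model-X construction in GKMS does. For these, replace $\delta_j$ by $\max_x\operatorname{ess\,sup}(dP_{xj}/dP_j)-1$ and take $\nu_j=(1+\delta)P_j$ in the proof. This new effect size is at most $4\delta_j$ for a binary $M_j$ with success probability in $[1/4,3/4]$.

**Remark 2.** With covariates $\mathbf V$, Theorem 1 holds with $\delta_j$ the supremum over $v$ of the total variation distance given $\mathbf V=v$. The construction in its proof is applied for each $v$. If the propensity $e(v)=P(X=1\mid\mathbf V=v)$ is known, the algorithm remains valid with $D_{ij}=\{X_i-e(\mathbf V_i)\}g_j(M_{ij},\mathbf V_i)$.

## 3 Examples

**Subtle effects.** Let $p$ be polynomial in $n$ and $p_X=1/2$. Take conditionally independent binary candidates, of which $\lfloor n^{3/4}\rfloor$ are mediators with $\delta_j=n^{-1/2}\log n$.

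By Hoeffding's inequality, Bonferroni tests detect all of these path-a effects with probability tending to one, and such tests are valid under any dependence. Yet $R^*(P)\asymp\sqrt n\log n$. Thus every valid statistic has power tending to zero, even with perfect knowledge of path-b. Giving each mediator separate rows yields only about $\log^2n$ reliable signs.

**Compound symmetry.** The simulations of Wang et al. use equicorrelated Gaussian errors. For a binary exposure, we obtain the sharp order in that design.

**Theorem 4.** Let $p_X=1/2$ and $\mathbf M=\alpha X\mathbf 1_{S^*}+\epsilon$, where $0<\alpha\le1$ and $\epsilon\sim N(0,(1-\rho)I+\rho\mathbf 1\mathbf 1^\top)$ is independent of $X$, with $0\le\rho<1$. Suppose $S^*\cap\mathcal H_b(P)=\emptyset$, and put
$$
r=\min\Big\{|S^*|,\ \frac{n\alpha^2}{\rho+\alpha}\Big\}.
$$
There are $c,C>0$, depending only on $q$, such that $R^*(P)\le C(1+r)$. If $r\ge C$ and $n\alpha^2\ge C$, then also $R^*(P)\ge cr$.

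The term $\rho$ is the effect that Li and Fithian (2021) found for fixed-X knockoffs. The term $\alpha$ is the price of being model-free: it acts like an additional correlation equal to the effect size.

## 4 Discussions

The weak dependence assumption and the limit $p\to\infty$ can both be removed from the guarantee of Wang et al. by changing the path-a statistics. However, any improvement that works through distribution-free exact signs is subject to Theorem 1. Selecting $k$ mediators with effects at most $\delta$ then requires $n\gtrsim k/\delta$ for large $k$. This limit concerns knockoff filters and does not apply to all FDR procedures.

Our construction establishes that the order is sharp. Its constants are very large, and direct evaluation of (1) takes exponential time. It takes valid path-b statistics as an input. An efficient sampler, and the sharp order under general dependence, remain open.

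## Appendix: Proofs

### A.1 Technical lemmas

In Lemmas 1–3, the constants are those of Step 3, $|u_i|^2\le1/L$, and $L\ge10^6k$.

Let $Z$ be a standard complex Gaussian vector in $\mathbb C^k$, and put $\|F\|_*^2=\mathbb E|F(Z)|^2$. Monomials are orthogonal in this norm, with $\|z^\beta\|_*^2=\beta!$. Also $\mathcal Kz^\beta=\mathrm{He}_\beta\,\varphi$, and the Hermite polynomials $\mathrm{He}_\beta$ satisfy the same orthogonality relations in $L^2(\varphi)$. This is the isometry of Bargmann (1961). By Cauchy–Schwarz, for every Borel set $E$,
$$
\int_E|\mathcal KF|\le\|F\|_*\,\mathbb P(G\in E)^{1/2}.\tag{3}
$$
Integration by parts gives $\int e^{z\cdot y}\mathcal KF(y)\,dy=F(z)e^{z\cdot z/2}$, and in particular $\int\mathcal KF=F(0)$. We also use
$$
|1+w|^2\le\exp(2\operatorname{Re}w+|w|^2),\qquad w\in\mathbb C.\tag{4}
$$

**Lemma 1.** We have $\|F_u^{\le m}\|_*\le2e^{0.023\,T(u)L}$. If $T(u)\le5\zeta$, then $\|F_u-F_u^{\le m}\|_*\le3e^{-\gamma L/2}$.

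*Proof.* Write $T=T(u)$. By (4), $|F_u(z)|\le\exp(T\sqrt L|z|+T|z|^2/2)$. Let $F_r$ be the homogeneous part of degree $r$, and let $b\ge\max(r,k)$. Cauchy's estimate at radius $\sqrt{8b}$ gives
$$
|F_r(z)|\le\big(|z|/\sqrt{8b}\big)^r\exp\{T(\sqrt{8bL}+4b)\}.
$$
Since $\mathbb E|Z|^{2r}=k(k+1)\cdots(k+r-1)\le(2b)^r$,
$$
\|F_r\|_*\le2^{-r}\exp\{T(\sqrt{8bL}+4b)\}.
$$
For $r\le m$, take $b=\gamma L$ and use $\sqrt{8\gamma}+4\gamma<0.023$. Summing gives the first claim.

For $r>m$, take $b=r$, so that $L\le r/\gamma$. As $5\zeta(\sqrt{8/\gamma}+4)<\log2-1/2$, we get $\|F_r\|_*\le e^{-r/2}$. Summing over $r>\gamma L$ gives the second claim. ∎

**Lemma 2.** If $T(u)\le1/8$ and $|y|\le\sqrt L/4$, then $\mathcal KF_u(y)>0$.

*Proof.* Put $\Psi(z)=F_u(z)e^{z\cdot z/2-z\cdot y}$. Fourier inversion and a shift of contour give, for every $x\in\mathbb R^k$,
$$
\mathcal KF_u(y)=(2\pi)^{-k}\int_{\mathbb R^k}\Psi(x+\mathrm ig)\,dg.\tag{5}
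$$
The shift is permitted because $\Psi$ is entire and has Gaussian decay in $g$.

We choose $x$ to be a saddle point. On the ball $|x|\le\sqrt L/2$ we have $|u_i\cdot x|\le1/2$. Consider the map
$$
x\longmapsto y-\sum_i\frac{u_i}{1+u_i\cdot x}=y-\sum_iu_i+\sum_iu_i\frac{u_i\cdot x}{1+u_i\cdot x}.
$$
Its value has norm at most $\sqrt L/4+\sqrt L/8+2A(u)|x|\le\sqrt L/2$. By Brouwer's theorem it has a fixed point $x$ in the ball. Put $v_i=u_i/(1+u_i\cdot x)$. Then
$$
x-y=-\sum_iv_i,\qquad \sum_iv_iv_i^\top\preceq\tfrac12I,\qquad \sum_i|v_i|^4\le\frac4L\cdot\frac k2=\frac{2k}L .
$$

Writing $t_i=v_i\cdot g$, we have $\Psi(x+\mathrm ig)=\Psi(x)e^{-U(g)+\mathrm i\Theta(g)}$, where $\Psi(x)>0$ and
$$
U(g)=\frac{|g|^2}2-\frac12\sum_i\log(1+t_i^2),\qquad \Theta(g)=\sum_i(\arctan t_i-t_i).
$$
The second derivative of $\frac12\log(1+t^2)$ is at most 1, so $\nabla^2U\succeq I/2$. The probability measure proportional to $e^{-U}$ therefore satisfies $\operatorname{Var}f\le2\,\mathbb E|\nabla f|^2$ (Brascamp and Lieb, 1976).

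This measure is even, so $t_i$ and $\Theta$ have mean zero. Applying the inequality to $t_i$ and then to $t_i^2$ gives
$$
\mathbb Et_i^2\le2|v_i|^2,\qquad \mathbb Et_i^4\le20|v_i|^4 .
$$
Since $\nabla\Theta=-\sum_iv_it_i^2/(1+t_i^2)$, we have $|\nabla\Theta|^2\le\frac12\sum_it_i^4$. Hence
$$
\mathbb E\Theta^2\le\sum_i\mathbb Et_i^4\le40k/L\le1 .
$$
It follows that $\mathbb Ee^{\mathrm i\Theta}=\mathbb E\cos\Theta\ge1/2$, so (5) is positive. ∎

**Lemma 3.** For every data set, the negative part of $\Lambda$ has integral at most $\eta$.

*Proof.* Let $T^*$ be the value of $T$ for the list of all $2N$ vectors. Call $\omega$ *accepted* if $T(u^{-\omega})\le\zeta$. For accepted $\omega$ we have $T(u^\omega)\le T^*+\zeta$.

*Case 1: $T^*\le4\zeta$.* Every accepted $\omega$ has $T(u^\omega)\le5\zeta$. Inside the ball $|y|\le\sqrt L/4$, Lemma 2 bounds the negative part of $\mathcal KF^{\le m}_{u^\omega}$ by $|\mathcal K(F_{u^\omega}-F^{\le m}_{u^\omega})|$. For the outside, use $\mathbb P(|G|^2>L/16)\le2^{k/2}e^{-L/64}$. By (3) and Lemma 1, the total negative mass of this term is at most
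$$
3e^{-\gamma L/2}+2e^{0.115\zeta L}\,2^{k/4}e^{-L/128}\le\eta .
$$
Averaging over $\omega$ proves the claim.

*Case 2: $T^*>4\zeta$.* We show that few $\omega$ are accepted. Choose $\omega$ uniformly and keep the data fixed. Given numbers $a_1,\dots,a_{2N}$, let $H$ be their sum over the indices assigned to $u^{-\omega}$. Hoeffding's inequality gives
$$
\mathbb P(H\le\mathbb EH-x)\le\exp(-2x^2/V),\qquad V=\sum_i(a_{2i-1}-a_{2i})^2 .
$$

- Suppose $T^*$ is attained by $A$. Take $a_l=(v\cdot u_l)^2$, where $v$ is a leading unit eigenvector of $\sum_lu_lu_l^\top$. Then $\mathbb EH=T^*/2$ and $V\le T^*/L$. Acceptance implies $H\le T^*/4$.
- Suppose $T^*$ is attained by $B$. Take $a_l=v\cdot u_l$, where $v$ is the unit direction of $\sum_lu_l$. Then $\mathbb EH=T^*\sqrt L/2$ and $V\le2T^*$. Acceptance implies $H\le T^*\sqrt L/4$.

In both cases the accepted fraction is at most $e^{-T^*L/16}$. Accepted lists have $T(u^\omega)\le1.25\,T^*$. By (3) and Lemma 1,
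$$
\int|\Lambda|\le2\exp\{-(1/16-0.02875)\,T^*L\}\le\eta .\qquad∎
$$

### A.2 Proof of Theorem 1

Put $\kappa=(1-q)/(1+q)$. For $J\subseteq[p]$, define
$$
\mathcal E_J=\max_{t>0}\prod_{j\in J:\,|W_j|\ge t}(1+\kappa\operatorname{sgn}W_j)\ \ge1 .
$$
Suppose $\mathbf W$ is flip-invariant on $J$. Given the magnitudes, these products are values of a nonnegative martingale starting at 1. Ville's inequality gives
$$
\mathbb P(\log\mathcal E_J\ge x)\le e^{-x}.\tag{6}
$$
Katsevich and Ramdas (2020) use such martingales for simultaneous bounds on false discoveries.

Let $J_1=\mathcal H_b(P)$ and $J_2=\{j\notin J_1:\delta_j\le\delta\}$. The remaining set $J_3$ consists of the mediators with $\delta_j>\delta$. If $R\ge1$, at most $qR$ statistics lie at or below the negative of the threshold. Since $e^{I_q}=(1+\kappa)(1-\kappa)^q$,
$$
I_qR\le\log\mathcal E_{J_1}+\log\mathcal E_{J_2}+|J_3|\log2.\tag{7}
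$$
This also holds when $R=0$. By (6), $\mathbb E_P\log\mathcal E_{J_1}\le1$.

We now construct a law $P'$ with $P\le(1+\delta)P'$ and $J_2\subseteq\mathcal H_a(P')$. If $\delta=0$, take $P'=P$. Otherwise we use the common contamination of two nearby laws, a standard device in robust statistics (Huber, 1965; Chen, Gao and Ren, 2018). For $j\in J_2$, the measure
$$
\nu_j=(P_{0j}\vee P_{1j})+(\delta-\delta_j)P_{0j}
$$
has mass $1+\delta$. Hence $Q_{xj}=(\nu_j-P_{xj})/\delta$ is a probability measure. For $j\notin J_2$, put $Q_{xj}=P_{xj}$. Keep the law of $X$ and a fixed version of the law of $Y$ given $(X,\mathbf M)$, and set
$$
P'(\mathbf M\in\cdot\mid X=x)=\frac{P(\mathbf M\in\cdot\mid X=x)+\delta\bigotimes_jQ_{xj}}{1+\delta}.
$$
For $j\in J_2$, the law of $M_j$ given $X=x$ is now $\nu_j/(1+\delta)$ for both values of $x$. A single contamination of mass $\delta$ has thus removed all of these effects.

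By exactness, (6) holds for $J_2$ under $P'$. Therefore
$$
\mathbb P_P(\log\mathcal E_{J_2}\ge x)\le(1+\delta)^ne^{-x},
$$
and so $\mathbb E_P\log\mathcal E_{J_2}\le n\log(1+\delta)+1$. Taking expectations in (7) proves the first claim. For the second, take $\delta=(h+1)/n$, for which $|J_3|\le h$. ∎

### A.3 Proof of Theorem 2

Suppose first that $\sigma\ge1000k$. The integral of $\Lambda$ is the fraction of accepted $\omega$, so it lies in $[0,1]$. Lemma 3 gives $\Lambda[s]\ge-\eta$. Thus (2) is a probability distribution for every data set.

**(a)** For fixed $\omega$, the lists $u^\omega$ and $u^{-\omega}$ are independent i.i.d. samples. Hence
$$
\mathbb E\Lambda=p_0\,\mathcal KF_0^{\le m},\qquad F_0(z)=(1+\mu\cdot z/\sigma)^N,\qquad p_0=\mathbb P\{T(u_1,\dots,u_N)\le\zeta\}.
$$
Consequently,
$$
\mathbb P(\xi=s)=\frac{p_0\,(\mathcal KF_0^{\le m})[s]+\eta+2^{-k}(1-p_0)}{1+2^k\eta}.\tag{8}
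$$
If $\mu_j=0$, then $F_0$ does not involve $z_j$, so $\mathcal KF_0^{\le m}$ is even in $y_j$. This proves (a). The case $\sigma<1000k$ is immediate.

**(b)** Taking $C_0\ge1/\zeta$, we may assume $\Delta\le\zeta$. This implies $\sigma\ge1000k$. We bound three errors.

*Acceptance.* For independent positive semidefinite $k\times k$ matrices $H_i$ of norm at most $b$, Theorem 5.1.1 of Tropp (2015) gives $\mathbb E\|\sum H_i\|\le2\|\sum\mathbb EH_i\|+b\log k$. Together with a variance bound for $\sum_i u_i$, this yields
$$
\mathbb EA\le\frac{2N\lambda+k\log k}{\sigma^2}\le2\Delta^2,\qquad \mathbb EB\le\frac{N|\mu|+\sqrt{Nk\lambda}}{\sigma\sqrt L}\le\Delta+\Delta^2 .
$$
By Markov's inequality, $1-p_0\le2\Delta/\zeta$.

*Truncation and added mass.* The polynomial $F_0$ comes from the constant list $u_i=\mu/\sigma$. For this list, $A=\theta:=N|\mu|^2/\sigma^2\le\Delta^2$ and $B\le\Delta$. Lemma 1 and (3) give $\int|\mathcal K(F_0-F_0^{\le m})|\le\eta$. Moreover,
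$$
2^k\eta\le5\exp(-9\cdot10^{-6}L)=O(1/L)=O(\Delta^2).
$$

*Gaussian comparison.* Put $\nu=N\mu/\sigma$ and $f(y)=\mathcal KF_0(y+\nu)/\varphi(y)$. Then $f\in L^2(\varphi)$ and $\int f\varphi=1$. If $f=\sum_\beta c_\beta\mathrm{He}_\beta$, then
$$
\sum_\beta c_\beta z^\beta=\int f(y)e^{z\cdot y-z\cdot z/2}\varphi(y)\,dy=e^{-\nu\cdot z}F_0(z).
$$
By Parseval's identity and (4),
$$
\int f^2\varphi=\|e^{-\nu\cdot z}F_0\|_*^2\le\mathbb Ee^{N|\mu\cdot Z|^2/\sigma^2}=\frac1{1-\theta}.
$$
Therefore $\int|\mathcal KF_0(y)-\varphi(y-\nu)|\,dy\le\sqrt{\theta/(1-\theta)}\le2\Delta$.

By (8), the $\ell_1$ distance between the laws of $\xi$ and $\operatorname{sgn}(\nu+G)$ is at most
$$
2\Delta+\eta+2(1-p_0)+2^{k+1}\eta=O(\Delta).\qquad∎
$$

### A.4 Proof of Theorem 3

**Validity.** For a path-a null, condition on the pilot and on $\mathbf W^b$, and apply Theorem 2(a). This argument works under any law of the rows. For a path-b null, note that $(S,\xi)$ depends on $\mathbf W^b$ only through its magnitudes. Reversing $W_j^b$ therefore preserves the joint law and reverses only $W_j$.

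**A power criterion.** Choose $z$ so that the standard normal upper tail at $z$ is $q/200$. We claim that there is $c_1=c_1(q)>0$ with the following property. Suppose $k\ge2/q$ and that, for some $a>0$ and $\rho\ge0$,
$$
\begin{gathered}
a\le\mu_j\le3a\quad(j\in S),\qquad \lambda\le1+k\rho+25ka^2,\\
Na^2\ge1/c_1,\qquad k\le c_1Na,\qquad k\rho\le c_1Na^2 .
\end{gathered}\tag{9}
$$
Take $\sigma=Na/z$, and suppose that at most $qk/8$ of the $W_j^b$, $j\in S$, are nonpositive. Then Knockoff+ selects at least $3k/4$ members of $S$ with probability at least $0.9$.

To prove this, note that (9) and $a\le1$ give $\Delta\le7z\sqrt{c_1}+(z+3z^2)c_1$. Choose $c_1$ so that $C_0\Delta\le0.06$. By Markov's inequality, $\operatorname{sgn}(N\mu+\sigma G)$ has more than $qk/8$ negative entries with probability at most $0.04$. Hence, with probability at least $0.9$, at most $qk/4$ of the $W_j$, $j\in S$, are nonpositive. The smallest threshold then passes, because $(1+qk/4)/(3k/4)\le q$.

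In each application below, we first choose $c_2$ small and then $C$ large, depending only on $q$. We use $N\ge n/8$.

**(a)** Let $S$ consist of the $k=\lceil c_2h\rceil$ mediators with the largest $\delta_j$. Put $\delta=\min_{j\in S}\delta_j$, so that $\delta\ge\max(h/n,C/\sqrt n)$. Choose sets $E_j$ with $P_{1j}(E_j)-P_{0j}(E_j)=\delta_j$, and let $g_j=(\delta/\delta_j)\mathbf 1_{E_j}$. Every $\mu_j$ then equals $a=2p_X(1-p_X)\delta\ge3\delta/8$.

Given the two exposures in a contrast, its coordinates are independent, with variances at most 1 and means in $[0,\delta]$. Thus $\lambda\le1+k\delta^2$. Since $2/q\le k\le2c_2n\delta$ and $n\delta^2\ge C^2$, condition (9) holds with $\rho=0$.

For the lower bound on $R^*(P)$, take $W_j^b=\mathbf 1\{j\notin\mathcal H_b(P)\}$. The upper bound is Theorem 1.

**(b)** Let $\hat d_j$ be the average of $(X-X')(M_j-M_j')$ over $\lfloor n/2\rfloor$ disjoint pairs of pilot rows. Its mean $d_j$ satisfies $|d_j|=2p_X(1-p_X)\delta_j$. Put $\varepsilon=\{6\log(200p)/n\}^{1/2}$ and
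$$
J=\{j:|W_j^b|\ge1,\ |\hat d_j|>2\varepsilon\}.
$$
Let $\hat h$ be the $h$-index of the numbers $n|\hat d_j|$, $j\in J$. Let $S$ consist of the $k=\lceil c_2\hat h\rceil$ members of $J$ with the largest $|\hat d_j|$, and set $\mathbf W=0$ if $k=0$. Put $b=\min_{j\in S}|\hat d_j|$. Take $g_j(M_j)$ to be $b/|\hat d_j|$ times $M_j$ if $\hat d_j>0$, and times $1-M_j$ otherwise. Finally, set $a=4b/5$ and $\sigma=Na/z$.

By Hoeffding's inequality, $\max_j|\hat d_j-d_j|\le\varepsilon$ with probability at least $0.99$. For large $C$, every mediator has $|d_j|\ge4\varepsilon$. On this event $J$ is exactly the set of mediators, and $\hat d_j/d_j\in[3/4,5/4]$ on $J$. It follows that
$$
\hat h\ge\lfloor h/4\rfloor,\qquad b\ge\max\{\hat h/n,\ C/(5\sqrt n)\},\qquad \mu_j\in[4b/5,4b/3].
$$
The conditional means of the contrasts are at most $4b$, so $\lambda\le1+16kb^2=1+25ka^2$. Thus (9) holds with $\rho=0$, and the power criterion completes the proof. ∎

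### A.5 Proof of Theorem 4

**Upper bound.** Clearly $R^*(P)\le|S^*|$. Since $\delta_j\le\alpha$, Theorem 1 gives $I_q\mathbb E_PR\le n\alpha+2$.

If $\rho>0$, let $P'$ replace the conditional mean of $\mathbf M$ by $\alpha X(\mathbf 1_{S^*}-\mathbf 1)$, keeping the law of $Y$ given $(X,\mathbf M)$. Then $S^*\subseteq\mathcal H_a(P')$, and
$$
\mathrm{KL}(P\Vert P')=\frac{\alpha^2p}{4(1-\rho+\rho p)}\le\frac{\alpha^2}{4\rho}.
$$
By (6), $\mathbb E_{P'}\mathcal E_{S^*}^{1/2}\le2$. The entropy inequality $\mathbb E_Pf\le n\,\mathrm{KL}(P\Vert P')+\log\mathbb E_{P'}e^f$, applied to $f=\frac12\log\mathcal E_{S^*}$, gives
$$
\mathbb E_P\log\mathcal E_{S^*}\le\frac{n\alpha^2}{2\rho}+2\log2 .
$$
The complement of $S^*$ is path-a null under $P$. Using it as $J_1$ in (7), with $J_2=S^*$, gives $I_q\mathbb E_PR\le n\alpha^2/(2\rho)+3$. The upper bound follows from $\min(n\alpha,n\alpha^2/\rho)\le2n\alpha^2/(\rho+\alpha)$.

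**Lower bound.** Take $S\subseteq S^*$ of size $k=\lceil c_2r\rceil$, with $g_j=\mathbf 1\{M_j>\alpha/2\}$ and $W_j^b=\mathbf 1\{j\in S\}$. Every $\mu_j$ equals $a=\delta_j/2\in[\alpha/6,\alpha/4]$.

Functions of two Gaussian variables with correlation $\rho$ have correlation at most $\rho$ in absolute value (Gebelein, 1941). Conditioning on the exposures therefore gives $\lambda\le1+k\rho+4ka^2$. Also $k\le2c_2n\alpha$, $k\rho\le2c_2n\alpha^2$ and $n\alpha^2\ge C$. Hence (9) holds, and the power criterion applies. ∎

**Origin of the method.** Lou, Bresler and Pananjady (2024) use signed kernels to obtain approximate reductions between statistical models, by discarding the negative part. Here the negative part is exponentially small for every data set, so it can be offset by uniform mass without losing exact symmetry. Averaging over data splits to keep an unbiased estimator nonnegative is related to the Bernoulli factory constructions of Nacu and Peres (2005).
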